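\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Reinforcement Learning with Pairwise Preferences under Shared Inputs:\\
Horizon-Free Bounds on Memory and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise preference is usually elicited by showing two responses to the same prompt. The long-term counterpart is to compare two runs that receive the same stream of inputs. Sharing inputs makes no difference for scalar rewards. It does for pairwise preferences, and the recent theory of Markov decision contests covers only independent runs. We determine what sharing costs. In a problem of size $n$, a policy with $O(\eps^{-2}\log^2 n)$ bits of memory is $\eps$-optimal against all history-dependent policies, and this many bits can be necessary. Such a policy is found by solving $O(\eps^{-2}\log n)$ scalar-reward problems, which takes time $n^{O(\log n)}$ for fixed $\eps$. Under the randomized exponential time hypothesis, the exponent is optimal up to a factor of $(\log\log n)^2$. These bounds hold for infinite horizons, with no unichain, aperiodicity, or mixing assumption. Finite memory continues to suffice when states and inputs are only partially observed.
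\end{abstract}

\section{Introduction}

Pairwise preferences can express goals that no scalar reward can, such as pleasing a majority of users. Whether they are usable in long-term decision problems depends on two questions. How much of its history must a good policy remember? And how hard is it to find one?

\citet{carr2026} raised these questions and answered them for a model called the \textit{Markov decision contest}. Under a unichain assumption, some stationary policy is optimal, and a linear program finds it in polynomial time. In that model, pairwise preferences cost no more than scalar rewards.

Their criterion multiplies two occupancy measures, so it compares runs that are \textit{independent}. But comparisons are usually made under common circumstances. Two language models answer the same prompt, two schedulers serve the same jobs, and two portfolios face the same prices. For a scalar reward the distinction is immaterial, by linearity of expectation. For a pairwise preference it changes the problem. Past inputs carry information about where the other run is now, so they remain relevant even when the agent's own state is Markov. The direct formulation has one occupancy measure for every input history. It is then not clear that finite memory suffices over an infinite horizon, or that a nearly optimal policy can be computed at all.

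We answer both questions for runs that share their inputs. We call this model the \textit{paired Markov decision contest}, and write $n$ for its number of input-state-action triples.

\begin{enumerate}
\item \textbf{Reduction.} Every paired contest is solved to accuracy $\eps$ by solving $O(\eps^{-2}\log n)$ Markov decision processes (Theorem~\ref{thm:reduction}). This number does not depend on the horizon, the discount factor, or any mixing time. The reduction also gives finite-memory $\eps$-optimal policies under partial observation (Theorem~\ref{thm:hidden}).
\item \textbf{Memory.} In the worst case, $\eps$-optimality requires $\Theta(\eps^{-2}\log^2 n)$ bits (Theorems~\ref{thm:upper} and~\ref{thm:memory}). The lower bound holds in unichain, aperiodic environments, where independent runs require no memory at all.
\item \textbf{Time.} For fixed $\eps$, an $\eps$-optimal policy can be computed in time $n^{O(\log n)}$. Under the randomized exponential time hypothesis, no algorithm can even execute one in time $n^{o(\log n/(\log\log n)^2)}$ per step (Theorems~\ref{thm:upper} and~\ref{thm:time}).
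\end{enumerate}

So, once inputs are shared, pairwise preferences are strictly more demanding than scalar rewards. But the extra cost does not grow with the length of the interaction.

\section{Preliminaries}

\subsection{Preference Margins and Time Weights}

A \textit{preference margin} on a finite set $\cZ$ is a function $M:\cZ\times\cZ\to[-1,1]$ with $M(z,z')=-M(z',z)$. We extend it bilinearly to distributions. In particular, $M(y,y)=0$ for every distribution $y$.

A \textit{time weighting} $\lambda$ is a probability distribution on the timesteps $t=0,1,\ldots$. The subscript $N$ will stand for the uniform weighting on $\{0,\ldots,N-1\}$, and the subscript $\gamma$ for the discounted weighting $\lambda_t=(1-\gamma)\gamma^t$.

\subsection{Scalar-Reward Problems}

Consider a finite Markov decision process (MDP), or a finite partially observed MDP (POMDP), with a fixed initial distribution. The value of a policy $\sigma$ is $V_\lambda(\sigma)=\sum_t\lambda_tE^\sigma[r_t]$, where $r_t$ is the reward at time $t$. Its \textit{regret} is
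\[
\Reg_\lambda(\sigma)=\sup_{\sigma'}V_\lambda(\sigma')-V_\lambda(\sigma),
\]
where $\sigma'$ ranges over all randomized history-dependent policies. We use the following known facts. None of them needs a condition on the transition probabilities.

\begin{lemma}\label{lem:scalar}
\leavevmode
\begin{enumerate}
\item Every finite MDP has a stationary deterministic policy with $\Reg_N=O(1/N)$. For each $\gamma\in[0,1)$, it has one with $\Reg_\gamma=0$. Both can be computed in polynomial time.
\item Every finite MDP, even one whose rewards and transitions depend on time, has a deterministic Markov policy with $\Reg_N=0$. It can be computed in time polynomial in $N$ and the size of the MDP.
\item For every finite POMDP and every $\delta>0$, there is a deterministic finite-memory policy with $\limsup_N\Reg_N\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:scalar}.
\end{proof}

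\section{Related Work}

\begin{table}[t]
\centering
\small
\caption{Memory and time needed for $\eps$-optimality. Times are for fixed $\eps$ and omit polynomial dependence on a finite horizon. The time lower bound in the last row assumes the randomized exponential time hypothesis.}
\label{tab:summary}
\begin{tabular}{lccccc}
\toprule
 & Shared by the runs & Horizon & Condition & Memory (bits) & Time\\
\midrule
Scalar rewards & irrelevant & finite or $\infty$ & none & $0$ & $\mathrm{poly}(n)$\\
\citet{munos2024} & the prompt & $1$ & none & $0$ & $\mathrm{poly}(n)$\\
\citet{wu2025} & the first prompt & finite & none & $O(\log n)$ & $\mathrm{poly}(n)$\\
\citet{carr2026} & nothing & $\infty$ (average) & unichain & $0$ & $\mathrm{poly}(n)$\\
\midrule
\textbf{Paired contests} & the input stream & finite or $\infty$ & none & $\Theta(\eps^{-2}\log^2n)$ & $n^{\tilde\Theta(\log n)}$\\
\bottomrule
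\end{tabular}
\end{table}

Table~\ref{tab:summary} compares our results with the closest problem models. In each earlier pairwise model, the two runs are independent once a single initial prompt is fixed. This is what makes their objectives bilinear in a small number of variables.

Our algorithm builds on the dual method of \citet{juditsky2016} for solving games with a linear optimization oracle. The new step is to run that method separately at every timestep and on every sample path. Each oracle problem then becomes a \textit{finite} MDP, although the game itself is infinite-dimensional. Appendix~\ref{ap:related} discusses other related work and the sources of our lower-bound techniques.

\section{Paired Markov Decision Contests}

\begin{definition}
A \textbf{paired Markov decision contest} consists of:
\begin{itemize}
\item a finite set of inputs $\cW$, and a Markov chain $(W_t)$ on $\cW$ with transition function $Q$ and initial distribution $\nu$;
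\item finite sets of states $\cS$ and actions $\cA$, a transition function $P(s'|w,s,a)$, and an initial state distribution $\mu$;
\item for each $w\in\cW$, a preference margin $M_w$ on $\cZ=\cS\times\cA$.
\end{itemize}
Its \textbf{size} is $n=|\cW||\cS||\cA|$. We assume that $|\cZ|\ge2$.
\end{definition}

A \textit{run} starts from $S_0\sim\mu$. At time $t$, a policy chooses $A_t$ using $W_0,\ldots,W_t$, the run's own states and past actions, and private random numbers. The run then moves to $S_{t+1}\sim P(\cdot|W_t,S_t,A_t)$. We write $Z_t=(S_t,A_t)$.

To compare $\pi$ with $\pi'$, we generate a run $(Z_t)$ of $\pi$ and a run $(Z'_t)$ of $\pi'$ on the \textit{same} inputs $(W_t)$. All other randomness is independent, and neither run observes the other. The margin between the policies is
\[
\bar M_\lambda(\pi,\pi')=\sum_t\lambda_t\,E\big[M_{W_t}(Z_t,Z'_t)\big].
\]

\begin{definition}
The \textbf{optimality gap} and the \textbf{long-run optimality gap} of a policy $\pi$ are
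\[
\gap_\lambda(\pi)=\sup_{\pi'}\bar M_\lambda(\pi',\pi),\qquad
\gap_\infty(\pi)=\limsup_{N\to\infty}\gap_N(\pi).
\]
A policy is \textbf{$\eps$-optimal} under a criterion if the corresponding gap is at most $\eps$.
\end{definition}

The supremum is over all randomized history-dependent policies. The opponent's limiting frequencies need not exist, and the opponent may be tailored to the horizon $N$.

\begin{definition}
A \textbf{$B$-bit policy} keeps a memory $C_t$ in a set of at most $2^B$ elements. It draws $C_0$ from a fixed distribution, and it draws $(A_t,C_{t+1})$ from a distribution determined by $(C_t,W_t,S_t)$. The policy is \textbf{clocked} if this distribution may also depend on $t$.
\end{definition}

Stationary policies are the $0$-bit policies, and Markov policies are the clocked $0$-bit policies.

\subsection{Examples}

\begin{example}[Scalar rewards]
Let $M_w(z,z')=r(w,z)-r(w,z')$, where $r$ takes values in $[0,1]$. The optimality gap is then the regret in the MDP with state $(w,s)$ and reward $r$. Sharing the inputs has no effect.
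\end{example}

\begin{example}[Markov decision contests]
Let $|\cW|=1$, and let $P$ be unichain and aperiodic. Under a stationary policy $\pi$, the distribution of $Z_t$ converges to the occupancy measure $x^\pi$. So the opponent faces rewards that converge to $M(\cdot,x^\pi)$, and $\gap_\infty(\pi)$ is the optimality gap of \citet{carr2026}.
\end{example}

\begin{example}[Shared prompts]
With one state and independent, identically distributed inputs, a paired contest is the unregularized game of \citet{dudik2015} and \citet{munos2024}. With a finite horizon and an input that never changes, it is the multi-step game of \citet{wu2025}.
\end{example}

\begin{example}[Common random numbers]
Suppose that a simulator computes $S_{t+1}=f(S_t,A_t,W_t)$ from a random number $W_t$. The state may describe a user who reacts to the agent's actions. A paired contest then compares two policies on the same user with the same luck. If the agent cannot see the random numbers, Section~\ref{sec:hidden} applies.
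\end{example}

\section{Approximate Solution Methods}

\subsection{Challenges with Standard Methods}

The margin $\bar M_\lambda$ is bilinear in the conditional distributions $\Pr(Z_t=z\mid W_0,\ldots,W_t)$. A linear program in these variables has exponential size for a finite horizon, and infinite size otherwise. Per-state no-regret updates, such as Hedged Policy Iteration \citep{carr2026}, have guarantees that deteriorate with the mixing time. Sampling a few deterministic policies from an optimal mixture does not help either, because each of them may need unbounded memory.

Our policy will instead simulate a few \textit{shadow runs} on the real inputs, and remember only their current states. The shadow runs are ordered, and each responds only to those before it. So no fixed point has to be found.

\subsection{Reference Distributions}

Fix $\eps\in(0,1]$, and set
\[
\eta=\eps/8,\qquad K=\lceil16\,\eps^{-2}\ln|\cZ|\rceil.
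\]

\begin{definition}
Let $w\in\cW$ and $z^1,\ldots,z^K\in\cZ$. The \textbf{reference distributions} $y^1,\ldots,y^K$ on $\cZ$ are given by taking $y^1$ uniform and
\begin{equation}\label{eq:ref}
y^{k+1}(u)\ \propto\ y^k(u)\,\Big(1+\eta\,\big[M_w(u,z^k)-M_w(u,y^k)\big]\Big).
\end{equation}
We write $y^k=y^k(w,z^1,\ldots,z^{k-1})$, since it depends on nothing else.
\end{definition}

\begin{lemma}[One-step inequality]\label{lem:onestep}
For all $w\in\cW$ and all $z,z^1,\ldots,z^K\in\cZ$,
\[
\frac1K\sum_{k=1}^KM_w(z,z^k)\ \le\ \eps+\frac1K\sum_{k=1}^K\big[M_w(z,y^k)-M_w(z^k,y^k)\big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:onestep}.
\end{proof}

The left-hand side is a pairwise comparison. The right-hand side is an average of differences of scalar rewards, the $k$-th reward being $M_w(\cdot,y^k)$. The inequality concerns a single timestep and makes no mention of the dynamics. This is why the horizon does not appear in our bounds.

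\subsection{Shadow Play}

\begin{algorithm}[t]
\caption{Shadow Play}\label{alg:shadow}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a paired contest and an accuracy $\eps$
\FOR{$k=1$ \textbf{to} $K$}
\STATE Form the MDP $\cD_k$ from $\sigma_1,\ldots,\sigma_{k-1}$
\STATE Choose a deterministic decision rule $\sigma_k:\cW\times\cS^k\to\cA$ by solving $\cD_k$
\ENDFOR
\STATE \textbf{Return} the policy that acts as follows:
\STATE \quad At time $0$, draw $J$ uniformly from $\{1,\ldots,K\}$ and draw $S^1_0,\ldots,S^{J-1}_0$ independently from $\mu$
\STATE \quad At time $t$, play $A_t=\sigma_J(W_t,S^1_t,\ldots,S^{J-1}_t,S_t)$
\STATE \quad For each $j<J$, set $A^j_t=\sigma_j(W_t,S^1_t,\ldots,S^j_t)$ and simulate $S^j_{t+1}\sim P(\cdot|W_t,S^j_t,A^j_t)$
\end{algorithmic}
\end{algorithm}

Suppose that decision rules $\sigma_j:\cW\times\cS^j\to\cA$ have been chosen for all $j<k$. The MDP $\cD_k$ has states $(w,s^1,\ldots,s^k)$, actions $a^k\in\cA$, and initial distribution $\nu\otimes\mu^{\otimes k}$. For $j<k$, put $a^j=\sigma_j(w,s^1,\ldots,s^j)$. For $j\le k$, put $z^j=(s^j,a^j)$. The probability of moving to $(\tilde w,\tilde s^1,\ldots,\tilde s^k)$ and the reward are, respectively,
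\begin{equation}\label{eq:mdp}
Q(\tilde w|w)\prod_{j=1}^kP(\tilde s^j|w,s^j,a^j)
\qquad\text{and}\qquad
M_w\big(z^k,\,y^k(w,z^1,\ldots,z^{k-1})\big).
\end{equation}
Algorithm~\ref{alg:shadow} solves these MDPs in order. For a finite horizon, the decision rules may depend on time, and then so does $\cD_k$. We write $\Reg^k_\lambda$ for regret in $\cD_k$.

\begin{theorem}[Reduction to scalar rewards]\label{thm:reduction}
For every paired contest, every choice of $\sigma_1,\ldots,\sigma_K$, and every time weighting $\lambda$, the policy $\pi$ returned by Algorithm~\ref{alg:shadow} satisfies
\[
\gap_\lambda(\pi)\ \le\ \eps+\frac1K\sum_{k=1}^K\Reg^k_\lambda(\sigma_k).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:reduction}.
\end{proof}

The errors of the scalar-reward solver are averaged, and they do not compound. So the MDPs may be solved approximately. Solving them exactly gives our main upper bound.

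\begin{theorem}[Horizon-free memory and time]\label{thm:upper}
Let
\[
B=\log_2K+(K-1)\log_2|\cS|=O(\eps^{-2}\log^2n).
\]
Every paired contest has:
\begin{enumerate}
\item a $B$-bit policy with $\gap_N\le\eps+O(1/N)$, and hence $\gap_\infty\le\eps$;
\item for each $\gamma\in[0,1)$, a $B$-bit policy with $\gap_\gamma\le\eps$;
\item for each $N$, a clocked $B$-bit policy with $\gap_N\le\eps$.
\end{enumerate}
If the data (including $\eps$ and $\gamma$) are rational, with total bit length $\Lambda$, then the first two policies can be computed in time $n^{O(\eps^{-2}\log n)}\,\mathrm{poly}(\Lambda)$. The third takes a further factor of $\mathrm{poly}(N)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

The constant in the term $O(1/N)$ depends on the contest and on $\eps$. The memory $B$ depends only on $|\cS|$, $|\cA|$, and $\eps$. In particular, it does not depend on the number of inputs or on how they are generated.

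\subsection{Partial Observation}\label{sec:hidden}

In a \textit{partially observed paired contest}, a run does not see $(W_t,S_t)$. It sees only a privately drawn observation $O_t\sim\Omega(\cdot|W_t,S_t)$ from a finite set. Both the agent and its opponent are restricted in this way. Gaps and memory are defined as before, with $O_t$ in place of $(W_t,S_t)$.

This model includes latent user traits and unobserved common random numbers. Each run now holds private information about the other. In general zero-sum games with hidden states, even the limit of the finite-horizon values can fail to exist \citep{ziliotto2016}. Paired contests are much better behaved.

\begin{theorem}\label{thm:hidden}
For every partially observed paired contest and every $\eps\in(0,1]$, there is a finite-memory policy with $\gap_\infty\le\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hidden}.
\end{proof}

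We claim no bound on the memory here. Scalar-reward POMDPs are a special case, and approximating their long-run value is already undecidable \citep[see][]{csz2022}.

\section{Lower Bounds}

\subsection{Memory}

Shadow Play stores about $\eps^{-2}\log n$ states, each of about $\log n$ bits. No other way of summarizing the history does better by more than a constant factor.

\begin{theorem}\label{thm:memory}
There is an absolute constant $c_0>0$ with the following property. Whenever $n^{-1/16}\le\eps\le1/32$, there is a paired contest of size at most $n$ in which every clocked $B$-bit policy with $\gap_\infty\le\eps$ has
\[
B\ \ge\ c_0\,\eps^{-2}\log^2n.
\]
The same holds for $\gap_N$ with $N$ large, and for $\gap_\gamma$ with $\gamma$ close to $1$. The environment of a single run, with state $(w,s)$, is unichain and aperiodic.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:memory}.
\end{proof}

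These environments satisfy the assumptions of \citet{carr2026}. If the runs were independent, a stationary policy would be exactly optimal for every preference margin. The need for memory comes entirely from sharing the inputs.

\subsection{Time}

Theorem~\ref{thm:memory} rules out small lookup tables. It leaves open whether a fast program could choose good actions as the inputs arrive. Say that a randomized algorithm \textit{executes a policy in time $T$} if it is given the tables of a contest, receives the pairs $(W_t,S_t)$ one at a time, and spends at most $T$ steps on its preprocessing and on each action. Its random bits count as the policy's private random numbers.

The \textit{randomized exponential time hypothesis} (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

\begin{theorem}\label{thm:time}
Under rETH, no algorithm executes a policy with $\gap_\infty\le1/32$ in every paired contest of size $n$ in time
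\[
n^{o(\log n/(\log\log n)^2)}.
\]
This holds even when every table entry has $O(\log n)$ bits. It also holds for $\gap_N$ and $\gap_\gamma$, with $N$ and $1/(1-\gamma)$ at most $O(\log^2n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:time}.
\end{proof}

So the difficulty is already present at polylogarithmic horizons. By Theorem~\ref{thm:upper}, letting the horizon grow to infinity adds almost nothing to it.

\section{Conclusion}

We studied pairwise preferences between long runs that receive the same inputs. Such problems reduce to logarithmically many scalar-reward problems (Theorem~\ref{thm:reduction}). They require $\Theta(\eps^{-2}\log^2n)$ bits of memory and, under rETH, time $n^{\tilde\Theta(\log n)}$ at fixed accuracy (Theorems~\ref{thm:upper},~\ref{thm:memory}, and~\ref{thm:time}). Finite memory suffices even under partial observation (Theorem~\ref{thm:hidden}). Our results concern planning with a known model. We have not determined the sample complexity of learning, or the best dependence on $\eps$ in the exponent of the running time.

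\appendix

\section{Related Work (Extended)}\label{ap:related}

\paragraph{Shared randomness.} Comparing two actions in the same state of the world is the basis of regret theory \citep{loomes1982}. In reinforcement learning, common random numbers \citep{ng2000} and exogenous inputs \citep{sinclair2023} are used with scalar rewards, where they aid estimation and leave the objective unchanged. \citet{swamy2024} reduce finite-horizon pairwise preferences to no-regret learning over history-dependent policies, without a bound on memory.

\paragraph{Games.} A paired contest can be viewed as a monotone mean-field game with common noise. \citet{perrin2020} study fictitious play in such games, with policies that depend on the whole noise history. \citet{clsz2026} obtain uniform values in hidden stochastic games under a Doeblin condition. Their players interact and share their observations. Ours do not interact, have private observations, and need no mixing.

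\paragraph{Upper-bound techniques.} The vector $M_w(\cdot,z^k)-M_w(\cdot,y^k)$ in~\eqref{eq:ref} is the dual operator that \citet{juditsky2016} associate with a skew-symmetric matrix. Lemma~\ref{lem:onestep} is their accuracy-certificate inequality on a simplex, combined with the Prod update of \citet{cms2007}. We include its short proof. The number $\eps^{-2}\log n$ also appears in the sparse strategies of \citet{althofer1994} and \citet{lipton1994}. There, $n$ counts the opponent's pure strategies, of which we have infinitely many.

\paragraph{Lower-bound techniques.} The proof of Theorem~\ref{thm:memory} uses the entropy argument for random access codes \citep{antv2002}. It is related to the optimality of sampling for frequency sketches \citep{liberty2016}. The proof of Theorem~\ref{thm:time} embeds the sum-check protocol \citep{lfkn1992} in a contest. Its square-root-size fingerprint follows the idea of the Merlin--Arthur protocol of \citet{aw2009}. Lower bounds of the form $n^{\tilde\Omega(\log n)}$ were obtained for free games by \citet{aim2014}, through a different reduction.

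\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{ap:scalar}

\begin{proof}
Parts (1) and (2) are in \citet{puterman1994}. Backward induction is in Chapter 4, and the discounted linear program is in Section 6.9. For the average reward, a basic optimal solution of the multichain linear program in Section 9.3 gives a stationary deterministic policy with optimal gain $g$. Its $N$-step total reward and the optimal $N$-step total reward are both $Ng+O(1)$ (Section 9.4).

For part (3), let $v$ be the supremum over policies of $E[\liminf_N\frac1N\sum_{t<N}r_t]$. \citet{venel2016} show that $\sup_\sigma V_N(\sigma)$ converges to $v$. The main theorem of \citet{csz2022} gives a deterministic finite-memory policy $\sigma$ for which this expected lower limit is at least $v-\delta$. By Fatou's lemma, $\liminf_NV_N(\sigma)\ge v-\delta$. In those papers the first observation follows the first action. A dummy initial step converts our convention to theirs.
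\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}\label{ap:onestep}

\begin{proof}
Write $M=M_w$ and $g^k(u)=M(u,z^k)-M(u,y^k)$. Then $|g^k(u)|\le2$, so $|\eta g^k(u)|\le1/4$. Let
\[
\Phi_k=\sum_{u\in\cZ}\prod_{j<k}\big(1+\eta g^j(u)\big).
\]
By~\eqref{eq:ref}, $\Phi_{k+1}=\Phi_k(1+\eta\langle y^k,g^k\rangle)$, and $\Phi_1=|\cZ|$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,
\[
\eta\sum_kg^k(z)-4\eta^2K\ \le\ \sum_k\ln\big(1+\eta g^k(z)\big)\ \le\ \ln\Phi_{K+1}\ \le\ \ln|\cZ|+\eta\sum_k\langle y^k,g^k\rangle.
\]
Therefore,
\[
\frac1K\sum_k\big[g^k(z)-\langle y^k,g^k\rangle\big]\le\frac{\ln|\cZ|}{\eta K}+4\eta\le\eps.
\]
By skew-symmetry, $\langle y^k,g^k\rangle=M(y^k,z^k)-M(y^k,y^k)=-M(z^k,y^k)$. So the $k$-th term on the left is $M(z,z^k)-M(z,y^k)+M(z^k,y^k)$. Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{ap:reduction}

\begin{proof}
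Fix any opponent $\pi'$.
\begin{enumerate}[label=(\alph*)]
\item On one input sequence $(W_t)$, generate runs $Z^1,\ldots,Z^K$ with actions $A^k_t=\sigma_k(W_t,S^1_t,\ldots,S^k_t)$. Also generate a run $Z'$ of $\pi'$. All $K+1$ runs use independent random numbers for their initial states and transitions. Put
\[
Y^k_t=y^k(W_t,Z^1_t,\ldots,Z^{k-1}_t).
\]
\item Given $J=k$, the input and the real run of $\pi$ are distributed as $(W,Z^k)$. Given the input, $Z^k$ is independent of $Z'$. So
\[
\bar M_\lambda(\pi',\pi)=\frac1K\sum_k\sum_t\lambda_tE\big[M_{W_t}(Z'_t,Z^k_t)\big].
\]
\item The process $(W,S^1,\ldots,S^k)$, with actions $A^k$, is a trajectory of $\cD_k$ under $\sigma_k$. So, writing $V^k_\lambda$ for values in $\cD_k$,
\[
\sum_t\lambda_tE\big[M_{W_t}(Z^k_t,Y^k_t)\big]=V^k_\lambda(\sigma_k).
\]
\item The first $k-1$ runs never read the $k$-th. So $(W,S^1,\ldots,S^{k-1},S')$, with actions $A'$, is also a trajectory of $\cD_k$. It is generated by the history-dependent policy that follows $\pi'$ and ignores the shadow states. Hence
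\[
\sum_t\lambda_tE\big[M_{W_t}(Z'_t,Y^k_t)\big]\le V^k_\lambda(\sigma_k)+\Reg^k_\lambda(\sigma_k).
\]
\item Apply Lemma~\ref{lem:onestep} at each time and on each sample path, with $w=W_t$, $z=Z'_t$, and $z^k=Z^k_t$. Take expectations and average with the weights $\lambda_t$. By (b), (c), and (d),
\[
\bar M_\lambda(\pi',\pi)\le\eps+\frac1K\sum_k\Reg^k_\lambda(\sigma_k).
\]
\end{enumerate}
The argument is unchanged if the decision rules depend on time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

\begin{proof}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textbf{Gap.} Each $\cD_k$ is a finite MDP. For $k=1,\ldots,K$ in turn, choose $\sigma_k$ by part (1) or (2) of Lemma~\ref{lem:scalar}, according to the criterion. Theorem~\ref{thm:reduction} gives the three bounds.
\item \textbf{Memory.} The returned policy stores $(J,S^1_t,\ldots,S^{J-1}_t)$. This takes $\sum_{k=1}^K|\cS|^{k-1}\le K|\cS|^{K-1}=2^B$ values.
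\item \textbf{Bit length.} Let $d$ be a common denominator of the numbers $\eta M_w(z,z')$. It can be taken to have $\mathrm{poly}(\Lambda)$ bits. Suppose that $y^k$ is a vector of positive integers divided by their sum $D_k$, starting with $D_1=|\cZ|$. Then $dD_k(1+\eta g^k(u))$ is a positive integer no greater than $2dD_k$. So $y^{k+1}$ has the same form, with $D_{k+1}\le2dD_k^2$. Thus $\log(2dD_k)$ at most doubles at each step, and all rewards in~\eqref{eq:mdp} have $2^K\mathrm{poly}(\Lambda)$ bits. The transition probabilities have $O(K\Lambda)$ bits.
\item \textbf{Time.} Each $\cD_k$ has at most $|\cW||\cS|^K$ states. By (c) and Lemma~\ref{lem:scalar}, all $K$ of them can be written down and solved in time $(2n)^{O(K)}\mathrm{poly}(\Lambda)$, times $\mathrm{poly}(N)$ in the finite-horizon case. Finally, $K=O(\eps^{-2}\log n)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{ap:hidden}

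\begin{proof}
Define $K$ and the reference distributions with $\eps/2$ in place of $\eps$. The agent cannot simulate shadow runs on inputs that it does not see. So we make the shadow runs part of the hidden state.
\begin{enumerate}[label=(\alph*)]
\item Suppose that deterministic finite-memory policies $\sigma_1,\ldots,\sigma_{k-1}$ have been chosen. Run them on a common input, each with its own states $S^j_t$, observations $O^j_t$, and memory $C^j_t$. The action $A^j_t$ is a function of $(C^j_t,O^j_t)$.
\item Let $\cD_k$ be the POMDP in which the decision maker controls one further run on this input. Its hidden state is
\[
\big(W_t,\ (S^j_t,O^j_t,C^j_t)_{j<k},\ S^k_t\big),
\]
its observation is $O^k_t\sim\Omega(\cdot|W_t,S^k_t)$, and its reward is the one in~\eqref{eq:mdp}. This POMDP is finite, and its policies are exactly the policies of the contest.
\item By part (3) of Lemma~\ref{lem:scalar}, choose a deterministic finite-memory policy $\sigma_k$ with $\limsup_N\Reg^k_N(\sigma_k)\le\eps/2$.
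\item Let $\pi$ draw $J$ uniformly from $\{1,\ldots,K\}$ and then follow $\sigma_J$. This policy has finite memory.
\item Fix an opponent $\pi'$, and run $\sigma_1,\ldots,\sigma_K,\pi'$ on a common input with otherwise independent randomness. The first $k-1$ runs, together with the run of $\sigma_k$, form a trajectory of $\cD_k$ under $\sigma_k$. Together with the run of $\pi'$, they form a trajectory of $\cD_k$ under $\pi'$. So the displayed relations in steps (b)--(e) of Appendix~\ref{ap:reduction} hold here as well. For every $N$, they give
\[
\gap_N(\pi)\le\frac\eps2+\frac1K\sum_k\Reg^k_N(\sigma_k).
\]
Taking the upper limit in $N$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Test Contests}

Both lower bounds use contests of the following form. At the start of an episode, a private fair coin makes each run a \textit{solver} or a \textit{tester}. The role is part of the state. A tester's actions have no effect. Certain inputs are \textit{scoring} inputs. If $w$ is scoring, $z$ belongs to a solver, and $z'$ belongs to a tester, then
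\[
M_w(z,z')=-M_w(z',z)=G_w(z,z'),
\]
where the \textit{score} $G_w$ takes values in $[-1,1]$ and ignores the tester's action. All other margins are zero.

Let $\phi_t(\pi)$ be the expected value of $M_{W_t}(Z_t,Z'_t)$, given that $Z$ is a run of $\pi$ that is currently a solver and $Z'$ is currently a tester. Given the inputs, the two roles are independent and uniform, and the distribution of a tester's state does not depend on its policy. So $\phi_t(\pi)$ depends only on $\pi$, and
\begin{equation}\label{eq:test}
\bar M_\lambda(\pi',\pi)=\frac14\sum_t\lambda_t\big[\phi_t(\pi')-\phi_t(\pi)\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{ap:memory}

\begin{proof}
The inputs will display a random table. A tester stores one row of it, and a solver must give an answer that correlates with a random row.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Parameters.} Let $\ell=\lfloor\frac18\log_2n\rfloor$, and let $D=2^d$ be the largest power of two with $32\eps\sqrt D\le1$. The hypotheses give $n\ge2^{80}$, and so $\ell\ge\frac19\log_2n$. They also give
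\[
\frac1{2048\,\eps^2}<D\le\frac{n^{1/8}}{1024}\le2^\ell.
\]
It suffices to show that $B\le\ell^2D/20$ forces the gap to exceed $1/(32\sqrt D)$.

\item \textbf{Inputs.} Each episode has a fresh table of independent uniform signs $X(b,i,j)$, where $b,j\in\{1,\ldots,\ell\}$ and $i\in\{0,1\}^d$. The episode begins with a reset input. Its next $L=\ell D$ inputs list the pairs $(b,i)$ in a fixed order, each with its row $X(b,i,\cdot)$. Then comes a uniformly random \textit{query} $(j,c)\in\{1,\ldots,\ell\}\times\{0,1\}^d$. At each later step, the input resets with probability $1/(L+1)$ and otherwise repeats the query. This process is a Markov chain, because each row is fresh. The queries are the scoring inputs, and their long-run frequency is $1/2$.

\item \textbf{States and score.} After a reset, each run draws its role anew. A solver has a single state. A tester draws a uniform pair $(b,i)$ and stores the corresponding row when it appears, holding a default row until then. The actions are the vectors $a\in\{\pm1\}^\ell$. On the query $(j,c)$, the score is
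\[
G=a_b\,(-1)^{c\cdot i}\,X(b,i,j).
\]
Both $|\cW|$ and $|\cS|$ are at most $2\ell D2^\ell$. So the size is at most $4\ell^22^{5\ell}\le2^{8\ell}\le n$.

A reset is reachable from every pair $(w,s)$, and the pair that follows it has a fixed distribution. So the environment is unichain. It is aperiodic because each query can repeat without a change of state.

\item \textbf{Averaging over the tester.} For any table $\xi$, put
\[
\hat\xi(b,j,c)=\frac1D\sum_i(-1)^{c\cdot i}\xi(b,i,j).
\]
Averaged over the tester's private pair, the score of action $a$ is $\frac1\ell\sum_ba_b\hat X(b,j,c)$.

\item \textbf{A solver with full memory.} Let $\pi'$ remember the table and play $a_b=\operatorname{sign}\hat X(b,j,c)$. The variable $H=\sqrt D\,\hat X(b,j,c)$ is a normalized sum of independent signs, so $EH^2=1$ and $EH^4\le3$. By H\"older's inequality, $E|H|\ge(EH^2)^{3/2}/(EH^4)^{1/2}\ge1/\sqrt3$. Writing $p_t$ for the probability that $W_t$ is scoring,
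\[
\phi_t(\pi')\ge\frac{p_t}{\sqrt{3D}}.
\]

\item \textbf{Information in $B$ bits.} Let $\pi$ be a clocked $B$-bit policy, and fix $t_0\le t$. Condition on the event that the run is a solver at time $t$ and that $W_t$ is a query that began at time $t_0$. This event depends only on the reset times and the role coin. So the current table $X$ is still uniform.

Let $C=C_{t_0}$, which is chosen before the query is seen. The query is uniform and independent of $(X,C)$. The action $A_t$ is a function of $C$, the query, and fresh random numbers.

Put $\xi(b,i,j)=E[X(b,i,j)\mid C]$. By Pinsker's inequality, $E[\xi(b,i,j)^2]\le2I(X(b,i,j);C)$, with information measured in nats. The entries of $X$ are independent, so
\begin{equation}\label{eq:info}
\sum_{b,i,j}E\big[\xi(b,i,j)^2\big]\le2I(X;C)\le2B\ln2.
\end{equation}

\item \textbf{A solver with $B$ bits.} Under the conditioning in (f), $X$ is independent of the query and of $A_t$, given $C$. So the expected score is
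\begin{align*}
E\Big[\frac1\ell\sum_b(A_t)_b\,\hat\xi(b,j,c)\Big]
&\le\Big(E\Big[\frac1\ell\sum_b\hat\xi(b,j,c)^2\Big]\Big)^{1/2}\\
&=\Big(\frac1{\ell^2D^2}\sum_{b,i,j}E\big[\xi(b,i,j)^2\big]\Big)^{1/2}
\le\frac{\sqrt{2B\ln2}}{\ell D}.
\end{align*}
The three steps use the Cauchy--Schwarz inequality, Parseval's identity in $c$, and~\eqref{eq:info}. Now average over $t_0$. If $B\le\ell^2D/20$, we obtain $\phi_t(\pi)\le0.27\,p_t/\sqrt D$.

\item \textbf{The gap.} Since $1/\sqrt3>0.57$, steps (e) and (g) and equation~\eqref{eq:test} give
\[
\gap_\lambda(\pi)\ge\frac{0.3}{4\sqrt D}\sum_t\lambda_tp_t.
\]
The sum tends to $1/2$ as $N\to\infty$ or $\gamma\to1$. Finally, $0.3/8>1/32$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}\label{ap:time}

\begin{proof}
By the sparsification lemma \citep{ipz2001}, rETH rules out bounded-error algorithms that decide 3-SAT with $m$ clauses in time $2^{o(m)}$. We may assume that each variable occurs at most three times, in clauses of at most three literals. To arrange this, give each occurrence its own variable and join the copies by a cycle of implications, which changes $m$ by a constant factor. Let $v\le3m$ be the number of variables, and let $q=\lceil\sqrt m\,\rceil$.

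The solver will try to prove that the formula is unsatisfiable by the sum-check protocol, with the inputs as the verifier's challenges. Its state is too small to hold all the challenges. So it must restate them later, and the tester checks that it does so correctly.

\begin{enumerate}[label=(\alph*)]
\item \textbf{Arithmetization.} Fix a prime $p\ge16(v+q)$ with $p\le m^{O(1)}$. Read each literal as $x_i$ or $1-x_i$, and define a polynomial over $\F_p$ by
\[
f(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }e\text{ of the clause}}(1-e)\Big).
\]
It has degree at most three in each variable. Its sum over $\{0,1\}^v$ is the number $\#$ of satisfying assignments, modulo $p$.

Split the clauses into $q$ groups of at most $q$ clauses. For $r\in\F_p^v$, let $R_l\in\F_p^{3q}$ list the value $r_i$ for each occurrence of a variable $x_i$ in group $l$, padded with zeros. Then $f(r)=\prod_{l=1}^qf_l(R_l)$, where $f_l:\F_p^{3q}\to\F_p$ is the product of the factors of group $l$. For $R\in\F_p^{3q}$ and $\alpha\in\F_p$, write $R[\alpha]=\sum_jR_j\alpha^{j-1}$.

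\item \textbf{Inputs.} There is one episode, with roles drawn at time $0$. It has $v+q$ rounds of two timesteps each. At the first step of a round, the input is the round number, and a solver's action is copied into its state. At the second step, the input is the round number and a fresh uniform element of $\F_p$. Call these elements $r_1,\ldots,r_v,\beta_1,\ldots,\beta_q$. After $L=2(v+q)$ steps, the input becomes an absorbing scoring input, and all states freeze.

\item \textbf{The solver.} The action set is $\F_p^{4q}$. Besides a stored action, a solver's state holds a failure flag (initially clear), a claim $\kappa$ (initially $0$), a product $\rho$ (initially $1$), and a fingerprint $F\in\F_p^{3q}$ (initially $0$).
\begin{itemize}
\item In round $i\le v$, the first four coordinates of the stored action specify a polynomial $h_i$ of degree at most three. The flag is set if $h_i(0)+h_i(1)\ne\kappa$. Then $\kappa$ becomes $h_i(r_i)$.
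\item In round $v+l$, the first $3q$ coordinates specify a vector $\hat R_l$. Then $\rho$ becomes $\rho\,f_l(\hat R_l)$, and $F$ becomes $F+\beta_l\hat R_l$.
\end{itemize}

\item \textbf{The tester.} A tester draws a private uniform $\alpha\in\F_p$. While $r_1,\ldots,r_v$ arrive, it accumulates the $q$ numbers $R_l[\alpha]$, each of which is linear in $r$. While $\beta_1,\ldots,\beta_q$ arrive, it accumulates $U=\sum_l\beta_lR_l[\alpha]$.

The score is $1$ if the solver's flag is clear, $\rho=\kappa$, and $F[\alpha]=U$. Otherwise it is $0$. Let $\phi(\pi)$ be the probability of score $1$ when the solver follows $\pi$.

\item \textbf{Size.} Each state, action, and input consists of $O(q)$ field elements and $O(\log m)$ further bits. So the size $n$ satisfies $\sqrt m\le\log_2n=O(\sqrt m\log m)$. The tables can be written in time $\mathrm{poly}(n)$, and their entries have $O(\log n)$ bits.

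\item \textbf{If $p$ divides $\#$, some policy has $\phi=1$.} The solver plays $h_i=H_i$, where
\[
H_i(X)=\sum_{x_{i+1},\ldots,x_v\in\{0,1\}}f(r_1,\ldots,r_{i-1},X,x_{i+1},\ldots,x_v),
\]
and then plays $\hat R_l=R_l$. We have $H_1(0)+H_1(1)=0$, $H_{i+1}(0)+H_{i+1}(1)=H_i(r_i)$, and $H_v(r_v)=f(r)$. So the flag stays clear and $\rho=\kappa=f(r)$. By linearity, $F[\alpha]=U$.

\item \textbf{If $p$ does not divide $\#$, every policy has $\phi\le1/4$.} Let $\Delta_l=\sum_{l'\le l}\beta_{l'}(\hat R_{l'}-R_{l'})$, and consider three events.
\begin{itemize}
\item For some $i$, $h_i\ne H_i$ but $h_i(r_i)=H_i(r_i)$. Both polynomials are fixed before $r_i$ is drawn. So this has probability at most $3v/p$.
\item For some $l$, $\hat R_l\ne R_l$ but $\Delta_l=0$. Both $\Delta_{l-1}$ and $\hat R_l-R_l$ are fixed before $\beta_l$ is drawn, so at most one value of $\beta_l$ causes this. The probability is at most $q/p$.
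\item $\Delta_q\ne0$ but $\Delta_q[\alpha]=0$. The element $\alpha$ is independent of the inputs and of the solver's run. So this has probability at most $3q/p$.
\end{itemize}
Suppose that none of these events occurs and that the flag stays clear. The first claim differs from $H_1(0)+H_1(1)$. So $h_1\ne H_1$, and hence $h_1(r_1)\ne H_1(r_1)$. By induction, the final claim has $\kappa\ne f(r)$.

If $\rho=\kappa$, then $\hat R_l\ne R_l$ for some $l$. For the last such $l$, we have $\Delta_q=\Delta_l\ne0$. Then $F[\alpha]-U=\Delta_q[\alpha]\ne0$. So the score is $0$ in every case. Therefore $\phi\le(3v+4q)/p\le1/4$.

\item \textbf{From gaps to scores.} We have $\phi_t(\pi)=\phi(\pi)$ for $t\ge L$, and $\phi_t(\pi)=0$ before. By~\eqref{eq:test},
\[
\gap_\lambda(\pi)=\frac14\Big(\sum_{t\ge L}\lambda_t\Big)\Big(\sup_{\pi'}\phi(\pi')-\phi(\pi)\Big).
\]
The sum is at least $1/2$ for all horizons $N\ge2L$, and for $\gamma=1-1/(2L)$. Note that $L=O(\log^2n)$. So, under each of the three criteria, a policy with gap at most $1/32$ has $\phi\ge3/4$ if $p$ divides $\#$, and $\phi\le1/4$ otherwise.

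\item \textbf{Deciding satisfiability.} Suppose that an algorithm executes such a policy in time $T(n)$. Take the first $v+1$ primes that are at least $16(v+q)$. Each is at most $m^{O(1)}$. For each of them, build the contest and run the algorithm as a solver for $L$ steps, simulating the inputs and a tester. By (h), $O(\log m)$ independent repetitions decide whether $p$ divides $\#$, with error probability at most $1/(3(v+1))$.

A positive integer no greater than $2^v$ has at most $v$ prime factors. So the formula is unsatisfiable if and only if all $v+1$ primes divide $\#$.

The total time is $\mathrm{poly}(m)\,(\mathrm{poly}(n)+T(n))$, maximized over the contests built. By (e), $\log n=o(m)$ and $(\log n/\log\log n)^2=O(m)$. So, if $T(n)=n^{o(\log n/(\log\log n)^2)}$, the total time is $2^{o(m)}$. This contradicts rETH.\qedhere
\end{enumerate}
\end{proof}

\end{document}
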